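\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\title{Helper Node Selection Under Exact Repair:\\ When Does It Help, and By How Much?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ahmad and Wang showed that, under functional repair, choosing the $d$ helpers of a failed node cannot improve an $(n,k,d)$ regenerating code when $k\le\lceil n/(n-d)\rceil$. This paper studies the same problem under exact repair, where the answer is different. For arbitrary, possibly nonlinear, codes, helper selection strictly improves the exact-repair storage-bandwidth tradeoff if and only if $k\ge3$ and $d\le n-2$, except when $d=1$, $k=3$, and $n$ is odd.

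For linear codes the gain is then computed. When $n-d$ divides $n$ and $2\le k\le\min(d,n/(n-d))$, the entire linear exact-repair tradeoff of the family repair scheme is determined by a new construction and a matching converse. For $d=n-1$ it is the tradeoff of cascade codes, recently shown by Tian to be optimal among linear codes with blind repair. For $d\le n-2$ and $k\ge3$ it is strictly better. If also $n\ge k^2(n-d)^2$, no linear code improves on it with any helper sets that load all nodes equally. When $k=3$, it is optimal among all codes and all helper sets, with no further condition on $n$.
\end{abstract}

\section{Introduction}

A regenerating code \cite{dimakis} stores a file of size $M$ on $n$ nodes of capacity $\alpha$, so that any $k$ nodes recover it. A failed node is rebuilt from $d$ helpers, each of which sends $\beta$ units. The usual formulation is \emph{blind}: every set of $d$ helpers must work. Ahmad and Wang \cite{aw14,aw18} asked what is gained if the code may choose its helpers. They solved the qualitative problem for \emph{functional} repair, in which the rebuilt content may differ from the lost content. Apart from one case with $d=1$, there is a gain exactly when $k>\lceil n/(n-d)\rceil$. In particular there is none when $k$ and $n-d$ are fixed and $n$ is large.

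Most code constructions, however, use \emph{exact} repair, which restores the lost content itself. Exact repair has a strictly worse tradeoff \cite{tian14}. Helper selection could therefore be useful in a second way, by recovering part of that loss.

A small example shows that this happens. Take $(n,k,d)=(5,3,3)$ and a file of five bits $x_v$, $v\in\mathbb Z_5$. Let node $v$ store
\[
x_v\quad\text{and}\quad x_{v+2}+x_{v+4}.
\]
Up to rotation the only triples of nodes are $\{0,1,2\}$ and $\{0,1,3\}$, and both recover the file. To rebuild node $v$, download $x_{v+2}$ from node $v+2$, $x_v+x_{v+2}$ from node $v+3$, and $x_{v+4}$ from node $v+4$. This gives $(\alpha,\beta,M)=(2,1,5)$, which meets the functional-repair bound. A blind exact-repair code with $k=d=3$ satisfies $3M\le4\alpha+6\beta$ \cite{tian14}, so it stores at most $14/3$ bits with the same resources. Yet $k=\lceil n/(n-d)\rceil$ here, so under functional repair nothing could be gained.

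The example raises two questions. For which $(n,k,d)$ does helper selection improve exact repair? What is the resulting tradeoff?

We answer the first question for all parameters and all codes. Outside a short list of degenerate cases, one spare node is enough to give a strict gain. We answer the second for linear codes under the family repair scheme of \cite{aw14}, when $n-d$ divides $n$ and $k\le\min(d,n/(n-d))$. This is the range in which that scheme brings no benefit under functional repair. We also prove that the scheme is optimal among evenly loaded schemes for linear codes and large $n$, and among all schemes and codes for $k=3$.

The two repair models differ for the following reason. The functional-repair bound is triggered by the \emph{existence} of $k$ nodes in which each node is helped by all earlier ones, and such nodes cannot be avoided when $d$ is close to $n$. The additional cost of exact repair depends on the \emph{number} of common helpers of a set of nodes. With $n=d+1$, a set of $j$ nodes has $d+1-j$ common helpers. Selection can reduce this number to $n-j(n-d)$, which is smaller for every $j\ge2$ as soon as $n\ge d+2$.

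\section{Problem Statement}

\subsection{Exact-Repair Codes With Selected Helpers}

Let $1\le k\le n$ and $1\le d\le n-1$. A \emph{scheme} assigns to each node $u$ a set $D_u$ of $d$ other nodes. A \emph{code} for the scheme consists of a uniformly distributed file of entropy $M$, node contents $W_u$ that are functions of the file, and messages $S_{b\to u}$, $b\in D_u$, that are functions of $W_b$. We require that
\begin{enumerate}
\item $H(W_u)\le\alpha$ and $H(S_{b\to u})\le\beta$;
\item any $k$ contents determine the file;
\item $(S_{b\to u})_{b\in D_u}$ determines $W_u$.
\end{enumerate}
The code is \emph{linear} if all these maps are linear over a finite field. A \emph{blind} code can repair every node from every set of $d$ other nodes, so it is a code for every scheme. The \emph{region} of a class of codes is the closure of the set of positive multiples of the triples $(\alpha,\beta,M)$ that the class achieves. Helper selection \emph{improves exact repair} if the region of some scheme is strictly larger than the blind region.

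There is no loss in fixing the sets $D_u$. Under exact repair the contents never change, so a repair rule that works once can be reused at every later failure.

We write
\[
m=n-d,\qquad Z_u=\{\text{all nodes}\}\setminus D_u .
\]
Thus $u\in Z_u$ and $|Z_u|=m$. When $m$ divides $n$, the \emph{family repair (FR) scheme} of \cite{aw14} partitions the nodes into families of size $m$ and takes $Z_u$ to be the family of $u$. For $k\le d$ we use the coordinates
\begin{equation}\label{eq:coords}
r=d-k+1,\qquad e=\alpha-r\beta,\qquad \Delta=k\alpha-M .
\end{equation}
Every code has $\Delta\ge0$. Considering a node together with $k-1$ of its helpers gives $M\le(k-1)\alpha+r\beta$, that is, $\Delta\ge e$.

\subsection{Existing Results}

We use the following facts.
\begin{itemize}
\item[(F1)] Every blind code satisfies the cut-set bound $M\le\sum_{i=0}^{k-1}\min((d-i)^+\beta,\alpha)$ \cite{dimakis}. The same bound holds for every scheme if $k\le\lceil n/m\rceil$, or if $d=1$, $k=3$, and $n$ is odd \cite[Proposition~1]{aw14}.
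\item[(F2)] For $k\le d\le n-1$ and over all large finite fields, blind linear codes achieve the minimum-bandwidth (MBR) point $(d,1,kd-\binom k2)$ \cite{rsk} and a multiple of the minimum-storage (MSR) point $(r,1,kr)$ \cite{yebarg}.
\end{itemize}

\subsection{Comparison to Earlier Work}

For blind exact repair, the best known codes are the cascade codes of Elyasi and Mohajer \cite{cascade}, whose parameters are also achieved in \cite{moulin}. Tian recently proved that they give the entire blind tradeoff among linear codes for all $n>d\ge k\ge2$ \cite{tianlin}, and among all codes when $k=d$ \cite{tiankd}. Earlier outer bounds for general codes appear in \cite{mt,sasi,duursma}. These converses work with $d+1$ nodes that all help one another, which a scheme need not contain.

Selected helpers are used by fractional repetition codes \cite{fr} and by their generalization in \cite{aw14}. Both operate at minimum bandwidth, where (F1) rules out any gain for $k\le\lceil n/m\rceil$. The bounds in \cite{hollmann} concern functional repair. We know of no earlier determination of the interior of the exact-repair tradeoff with selected helpers in this range.

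We borrow ideas from several of these papers. Our linear converse uses the Vandermonde lifts, the deletion inequality, and the ordered repair argument of \cite{tianlin}. The additions here are the treatment of nodes that help only part of a recovery set, and an exchange inequality that replaces symmetry for general schemes. Our codes combine parity layers of different sizes, an idea from layered codes \cite{layered} and from their concatenation by Duursma and Li \cite{johnson}. The entropy estimates in Section~\ref{sec:k3} and Appendix~\ref{app:blind} are of the kind used in \cite{mt,sasi,duursma}.

\section{Preview of the Results}

\emph{Result 1:} For $(n,k,d)=(6,3,4)$, helper selection is useless under functional repair \cite{aw14}. Under exact repair, the optimal region over all schemes and all codes is
\[
M\le\min\{3\alpha,\ 2\alpha+2\beta,\ (4\alpha+11\beta)/3,\ 9\beta\}.
\]
It contains $(\alpha,\beta,M)=(5,2,14)$. Blind codes satisfy $5M\le7\alpha+17\beta$, which gives $M\le13.8$ at this point.

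\emph{Result 2:} For $(n,k,d)=(8,4,6)$, the corner points $(\alpha,\beta,M)$ of the linear regions are as follows.
\begin{center}
\begin{tabular}{l|cccc}
blind repair & $(6,1,18)$ & $(18,5,68)$ & $(40,13,159)$ & $(3,1,12)$\\ \hline
family repair & $(6,1,18)$ & $(15,4,56)$ & $(16,5,63)$ & $(3,1,12)$
\end{tabular}
\end{center}
The cut-set bound $M\le3\alpha+3\beta$ is attained for $3\le\alpha/\beta\le3+\frac15$ with family repair, and only for $3\le\alpha/\beta\le3+\frac1{13}$ with blind repair.

\emph{Result 3:} For $(n,k,d)=(7,4,5)$, equal families do not exist. A cyclic scheme achieves $(9,3,32)$, while every blind code with $(\alpha,\beta)=(9,3)$ has $M\le94/3$.

As these examples indicate, the gain in file size is modest.

\section{The Main Results}

\subsection{When Does Selection Improve Exact Repair?}

\begin{proposition}\label{prop:when}
Let $1\le k\le n$ and $1\le d\le n-1$. Helper selection improves exact repair if and only if $k\ge3$, $d\le n-2$, and we are not in the case where $d=1$, $k=3$, and $n$ is odd. Whenever it does, some linear code with selected helpers lies outside the region of all blind codes, linear or not.
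\end{proposition}

The proof is in Section~\ref{sec:when}. Its main case rests on the following construction.

\begin{proposition}\label{prop:cyclic}
For $3\le k\le d\le n-2$ there is a scheme with a linear code satisfying
\[
\beta=d-2,\qquad e=\binom{k-1}2,\qquad \Delta=\binom k3 .
\]
\end{proposition}

\subsection{The Tradeoff of Family Repair}

Assume $2\le k\le\min(d,n/m)$. Define
\begin{equation}\label{eq:kappa}
r_j=n-k-j(m-1),\qquad
\kappa_s=\sum_{j=2}^{s+1}r_2r_3\cdots r_{j-1}\,\frac{\binom{s-1}{j-2}}{\binom kj}\quad(1\le s\le k-1),
\end{equation}
where an empty product is $1$. Note that $r_1=r$ and that $r_j\ge0$ for $j\le k$. Let $\cT$ be the set of nonnegative triples $(\alpha,\beta,M)$ that satisfy
\begin{equation}\label{eq:region}
\Delta\ge\max(e,0)\qquad\text{and}\qquad \sum_{s=1}^{k-1}\kappa_s\,(ke-s\Delta)^+\le\beta .
\end{equation}
For $2\le w\le k$, put $a_{w+1}=0$ and
\begin{equation}\label{eq:rec}
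a_j=\binom{k-j}{w-j}+r_ja_{j+1}\qquad(j=w,w-1,\dots,1),
\end{equation}
and define $(\alpha_w,\beta_w,M_w)=\bigl(a_1,\ a_2,\ ka_1-\binom kw\bigr)$. The point with $w=2$ is the MBR point.

\begin{proposition}\label{prop:family}
Suppose that $m$ divides $n$ and $2\le k\le\min(d,n/m)$. The region of linear codes for the FR scheme is exactly $\cT$. It is achieved by space sharing among the MSR point and the points $(\alpha_w,\beta_w,M_w)$, $2\le w\le k$.
\end{proposition}

The proof is in Sections~\ref{sec:ach}, \ref{sec:conv}, and~\ref{sec:famcode}.

\begin{remark}
For $m=1$ all $r_j$ equal $r$, and Proposition~\ref{prop:family} is the blind linear tradeoff of \cite{cascade,tianlin}. Now keep $k\ge3$ and $d$ fixed and take $m\ge2$. Then $r_j=r-(j-1)(m-1)$, so $\kappa_1$ is unchanged and every other $\kappa_s$ is strictly smaller. Family repair therefore stores a strictly larger file at every $(\alpha,\beta)$ with $\alpha<d\beta$ at which blind linear codes fall short of $\Delta=\max(e,0)$.
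\end{remark}

\subsection{Can Another Scheme Do Better?}

For a scheme, let $\mu=\max_b|\{u:b\in Z_u\}|$. Always $\mu\ge m$. Equality holds exactly when every node helps $d$ others, and we then call the scheme \emph{balanced}.

\begin{proposition}\label{prop:opt}
Let $k\ge2$ and $m\ge2$. If a scheme satisfies $n\ge k^2m\mu$, then all its linear codes lie in $\cT$. In particular, if $m$ divides $n$ and $n\ge k^2m^2$, the FR scheme is optimal for linear codes among all balanced schemes, along the whole tradeoff.
\end{proposition}

For $k=3$ neither linearity nor balance is needed.

\begin{proposition}\label{prop:k3}
Let $k=3\le d$ and $n\ge3m$. Every code for every scheme lies in $\cT$. If $m$ divides $n$, or if $m=2$, then a single scheme achieves all of $\cT$.
\end{proposition}

These are proved in Sections~\ref{sec:conv} and~\ref{sec:k3}, respectively.

\section{The Major Proofs}

\subsection{Proof of Proposition~\ref{prop:when}}\label{sec:when}

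We need a blind converse that is tight and holds for nonlinear codes. For linear codes the next lemma is contained in \cite{tianlin}, and the cases $k=d$ and $k=3$ go back to \cite{mt,sasi}. Appendix~\ref{app:blind} proves it in general.

\begin{lemma}\label{lem:blind}
For $3\le k\le d$ there are constants $B>0$ and $E$ such that every blind code satisfies $Ee\le\Delta+B\beta$. Equality holds in this inequality at $(\beta,e,\Delta)=\bigl(1,k-1,\binom k2\bigr)$ and at $(\beta,e,\Delta)=\bigl(d-1,\binom{k-1}2,\binom k3\bigr)$.
\end{lemma}

\emph{Cases without a gain.} If $d=n-1$ there is only one scheme. If $k\le2$, or if $d=1$, $k=3$, and $n$ is odd, the cut-set bound holds for every scheme by (F1). Blind codes attain it in these cases. For $k=1$ or $d=1$ it reads $M\le\min(\alpha,d\beta)$, and it suffices to store the whole file at every node. For $k=2\le d$ its only corners are the two points in (F2).

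\emph{Cases with a gain.} Let $k\ge3$ and $d\le n-2$. If $k\le d$, the code of Proposition~\ref{prop:cyclic} violates Lemma~\ref{lem:blind}, because $B>0$.

If $k>d\ge3$, then in a blind code any $d$ nodes determine all the others, and hence the file. The blind region is thus the one for $k=d$, and the code of Proposition~\ref{prop:cyclic} for $k=d$ lies outside it.

The remaining cases use the ideas of \cite{fr,aw14}. If $d=2$, let the file be a $2\times2$ matrix $X$. Nodes $1$ and $2$ store its rows, and each other node $v$ stores $Xc_v$, where the vectors $c_v$ are pairwise independent. A node of either kind is repaired by one symbol from each of two nodes of the other kind. Any three nodes include two of the same kind, and these recover $X$. This achieves $(2,1,4)$, while (F1) gives $M\le3$ for blind codes.

If $d=1$, split the nodes into pairs, with one triple if $n$ is odd. Replicate one symbol of a two-dimensional MDS code within each group. Outside the excluded case any $k$ nodes meet two groups. This achieves $(1,1,2)$, while (F1) gives $M\le1$. \hfill$\blacksquare$

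\subsection{Proof of Proposition~\ref{prop:family}: Achievability}\label{sec:ach}

Section~\ref{sec:famcode} constructs a code for each point $(\alpha_w,\beta_w,M_w)$. We check here that these points and the MSR point generate $\cT$.

Let $\Psi(e,\Delta)$ be the sum in \eqref{eq:region}. The $w$-th point has $e=\binom{k-1}{w-1}$ and $\Delta=\binom kw$, so $ke=w\Delta$. Since $\sum_{s\ge1}\binom{s-1}{j-2}(w-s)^+=\binom wj$, at this point we have
\[
\Psi=\sum_{j=2}^{w}r_2\cdots r_{j-1}\frac{\binom wj\binom kw}{\binom kj}
=\sum_{j=2}^{w}r_2\cdots r_{j-1}\binom{k-j}{w-j}=\beta_w .
\]

Take any triple in $\cT$. If $e\le0$, the MSR code suffices. If $\alpha\ge d\beta$, the term $s=1$ of \eqref{eq:region} gives $M\le(kd-\binom k2)\beta$, so the MBR code suffices.

Otherwise $0<e<(k-1)\beta$. If $\Delta>ke/2$, increase $M$ until $\Delta=ke/2$. The triple stays in $\cT$, because then $\Psi=e/(k-1)$. We may thus assume $2\le ke/\Delta\le k$. The pair $(e,\Delta)$ is then a nonnegative combination of the pairs of at most two consecutive points, and $\Psi$ is linear on the cone that they span. The corresponding combination of codes uses bandwidth $\Psi(e,\Delta)\le\beta$. The rest of the bandwidth is spent on the MSR code, which has $e=\Delta=0$. \hfill$\blacksquare$

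\subsection{The Converse for Propositions~\ref{prop:family} and~\ref{prop:opt}}\label{sec:conv}

Consider a linear code. We know that $\Delta\ge\max(e,0)$, and we may assume $e>0$, so that $\beta<\alpha$. The numbers $ke-s\Delta$ are nonincreasing in $s$. It therefore suffices to fix $1\le w\le k-1$ and prove
\begin{equation}\label{eq:facet}
\beta\ge\sum_{s=1}^w\kappa_s(ke-s\Delta).
\end{equation}

\subsubsection{Vandermonde nullities}
Extend the field if necessary, and give the nodes distinct scalars $\lambda_u$. For a family $V=(V_u)_{u\in I}$ of subspaces of one vector space, put
\[
\cN_s(V)=\Bigl\{(x_u)\in\bigoplus_{u\in I}V_u:\ \sum_u\lambda_u^ix_u=0\text{ for }0\le i<s\Bigr\},
\qquad N_s(V)=\dim\cN_s(V).
\]
Then $N_0=\sum_u\dim V_u$, $N_s=0$ for $s\ge|I|$, and $0\le N_s-N_{s+1}\le\dim\sum_uV_u$. Let $V_{-u}$ be the family with $V_u$ removed. The following is a restatement of \cite[Lemmas~2 and~3]{tianlin}. A proof is included in Appendix~\ref{app:vander}.

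\begin{lemma}\label{lem:vander}
Let $s\ge1$.
\begin{enumerate}
\item[(a)] $\sum_{u\in I}N_s(V_{-u})\le(|I|-1-s)N_s(V)+sN_{s+1}(V)$.
\item[(b)] Let $\pi$ be a linear map that is injective on $V_v$, and let $S=(S_u)_{u\in I\setminus v}$ satisfy $\pi(V_u)\subseteq S_u$. Then $N_s(V)-N_s(V_{-v})\le N_{s-1}(S)-N_s(S)$.
\end{enumerate}
\end{lemma}

\subsubsection{The repair equations}
Pad each content to exactly $\alpha$ symbols. Let $R$ be the space of linear relations among the $n\alpha$ stored symbols, and let $\pi_b$ take a relation to its $\alpha$ coefficients at node $b$. For a $k$-set $K$, the space $R_K$ of relations supported on $K$ has dimension $\Delta$.

The equations that repair $u$ span a space $R^u\subseteq R$ of dimension $\alpha$, on which $\pi_u$ is injective. For $b\in D_u$, choose a space $S_{b,u}\supseteq\pi_b(R^u)$ of dimension exactly $\beta$. For $b\in Z_u\setminus u$, put $S_{b,u}=0$. For a set $I$ of nodes and $b\notin I$, define
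\[
A_s(I)=N_s\bigl((R^u)_{u\in I}\bigr),\qquad
P_s(b,I)=N_s\bigl((S_{b,u})_{u\in I}\bigr),\qquad
E^K_s(I)=N_s\bigl((R^u\cap R_K)_{u\in I}\bigr).
\]

\begin{lemma}\label{lem:two}
Let $|K|=k$ and $I\subseteq K$, and suppose that $K\setminus u\subseteq D_u$ for all $u\in I$. Then
\[
|I|e-s\Delta\ \le\ A_s(I)-\sum_{b\notin K}P_s(b,I)\ \le\ E_s^K(I).
\]
\end{lemma}

\begin{IEEEproof}
The map $(x_u)\mapsto(\sum_u\lambda_u^ix_u)_{0\le i<s}$ from $\bigoplus_{u\in I}R^u$ to the direct sum of $s$ copies of $R$ has rank $|I|\alpha-A_s(I)$. The part of its image that is supported on $K$ has dimension at most $s\Delta$. The projection of its image to a node $b\notin K$ has dimension at most $\sum_u\dim S_{b,u}-P_s(b,I)$. Each $u\in I$ has exactly $r$ helpers outside $K$. Hence
\[
|I|\alpha-A_s(I)\le s\Delta+|I|r\beta-\sum_{b\notin K}P_s(b,I),
\]
which is the first inequality. For the second, the maps $\pi_b$, $b\notin K$, send $\cN_s((R^u)_{u\in I})$ into $\bigoplus_{b\notin K}\cN_s((S_{b,u})_{u\in I})$ with kernel $\cN_s((R^u\cap R_K)_{u\in I})$.
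\end{IEEEproof}

\subsubsection{Exchanging helpers}
Call a set of nodes \emph{separated} if the sets $Z_u$ of its members are pairwise disjoint. Its members then help one another. Separated $k$-sets exist in the FR scheme because $k\le n/m$. Under the hypothesis of Proposition~\ref{prop:opt} they can be chosen greedily, because each $Z_u$ meets at most $m(\mu-1)$ other sets $Z_b$.

Let $K$ be a separated $k$-set. Exactly $n-km$ nodes outside $K$ help all of $K$, and we call them \emph{full}. Each remaining outside node lies in exactly one set $Z_v\setminus v$, $v\in K$, and helps all of $K\setminus v$. Define
\[
\eta(K)=A_w(K)-(ke-w\Delta).
\]
By Lemma~\ref{lem:two}, $\eta(K)\ge0$. The next lemma compares an outside helper with the member of $K$ that it could replace.

\begin{lemma}\label{lem:exchange}
Let $K$ be a separated $k$-set and $1\le s\le w-1$. For each $v\in K$, let $b_v\notin K$ help all of $K\setminus v$. Then
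\[
\sum_{v\in K}P_s(b_v,K\setminus v)\ \ge\ \sum_{v\in K}P_s(v,K\setminus v)-k\,\eta(K).
\]
\end{lemma}

\begin{IEEEproof}
Put $I=K\setminus v$. Apply the first inequality of Lemma~\ref{lem:two} to the $k$-set $I\cup b_v$, and the second to $K$. All terms cancel except those of $v$ and $b_v$, and we obtain
\begin{equation}\label{eq:swap}
P_s(b_v,I)\ge P_s(v,I)+(k-1)e-s\Delta-E^K_s(I).
\end{equation}
For $i\le w$ we have
\[
E^K_i(K)\le E^K_w(K)+(w-i)\Delta\le A_w(K)+(w-i)\Delta=ke-i\Delta+\eta(K).
\]
Use this for $i=s$ and $i=s+1$ in Lemma~\ref{lem:vander}(a). The result is $\sum_vE^K_s(K\setminus v)\le(k-1)(ke+\eta(K))-ks\Delta$. Summing \eqref{eq:swap} over $v$ finishes the proof.
\end{IEEEproof}

\subsubsection{Averaging}
Let $\avg{\cdot}$ denote the uniform average over separated $k$-sets $K$. Put $A_s=\avg{A_s(K)}$, $\eta=\avg{\eta(K)}$, and
\[
p_s=\Bigl\langle\sum_{v\in K}P_s(v,K\setminus v)\Bigr\rangle,\qquad
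F_s=\Bigl\langle\sum_{b\text{ full}}P_s(b,K)\Bigr\rangle,\qquad
T_s=\Bigl\langle\sum_{v\in K}\ \sum_{b\in Z_v\setminus v}P_s(b,K\setminus v)\Bigr\rangle .
\]
If $b\in Z_v\setminus v$, then $P_s(b,K)=P_s(b,K\setminus v)$. Lemma~\ref{lem:two} therefore gives
\begin{equation}\label{eq:I}
A_s\ge ke-s\Delta+F_s+T_s .
\end{equation}
Lemma~\ref{lem:vander}(b) with $\pi=\pi_v$, followed by Lemma~\ref{lem:vander}(a), gives $p_{i-1}-p_i\ge(i+1)A_i-iA_{i+1}$. Summing over $i>s$, we get
\begin{equation}\label{eq:II}
p_s\ge sA_{s+1}+2\sum_{i>s}A_i\quad(s\ge0),\qquad\text{where }p_0=k(k-1)\beta .
\end{equation}

We next claim that, for $1\le s\le w-1$,
\begin{align}
(k-1-s)F_s+sF_{s+1}&\ge(n-km)\,p_s-kh_1\eta,\label{eq:III}\\
T_s&\ge(m-1)\,p_s-kh_2\eta.\label{eq:IV}
\end{align}
Here $h_1=h_2=0$ for the FR scheme. For a general scheme, $h_2=m-1$, and $h_1$ is the maximum over $K$ of the number of full nodes $b$ for which $K\cup b$ is not separated. In that case
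\[
h:=h_1+kh_2\le km(\mu-1),
\]
because at most $km(\mu-1)$ outside nodes $b$ have $Z_b$ meeting some $Z_v$, $v\in K$, and these include the $k(m-1)$ nodes that are not full.

To prove \eqref{eq:III}, note that by Lemma~\ref{lem:vander}(a) its left side is at least $\avg{\sum_{b\text{ full}}\sum_{v}P_s(b,K\setminus v)}$. Write $I=K\setminus v$. The set of triples $(I,v,b)$ for which $I\cup\{v,b\}$ is separated is invariant under interchanging $v$ and $b$. In the sum over these triples we may thus replace $P_s(b,I)$ by $P_s(v,I)$. To each other full node $b$ we apply Lemma~\ref{lem:exchange} with all $b_v=b$. In the FR scheme there are no such nodes. This proves \eqref{eq:III}.

In the FR scheme, the set of triples $(I,v,b)$ with $b\in Z_v\setminus v$ is also invariant under the interchange, which gives \eqref{eq:IV} with $h_2=0$. In a general scheme, \eqref{eq:IV} follows from $m-1$ applications of Lemma~\ref{lem:exchange}.

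\subsubsection{Solving the inequalities}
For $2\le j\le w+1$, define
\[
\bar a_j=\binom kj^{-1}\sum_{s=1}^w\binom{s-1}{j-2}A_s,\qquad
\epsilon_j=\binom kj^{-1}\sum_{s=1}^w\binom{s-1}{j-2}(ke-s\Delta).
\]
By \eqref{eq:II} with $s=0$ and by the definition of $\eta$,
\begin{equation}\label{eq:ends}
\beta\ge\bar a_2,\qquad \bar a_{w+1}=\epsilon_{w+1}+\eta\Big/\binom k{w+1}.
\end{equation}
Fix $2\le j\le w$ and let $\Pi=\sum_{s=1}^{w-1}\binom{s-1}{j-2}p_s$. Substitute \eqref{eq:II} and discard the terms $A_i$ with $i>w$. The coefficient of $A_i$ is $(i-1)\binom{i-2}{j-2}+2\binom{i-1}{j-1}=(j+1)\binom{i-1}{j-1}$. Hence
\[
\Pi\ge(j+1)\binom k{j+1}\bar a_{j+1}=(k-j)\binom kj\bar a_{j+1}.
\]
Now sum \eqref{eq:III} and \eqref{eq:IV} over $1\le s\le w-1$ with weights $\binom{s-1}{j-2}$, whose total is $\binom{w-1}{j-1}$. For $1\le s\le w$, the coefficient of $F_s$ is at most
\[
\binom{s-1}{j-2}\bigl[(k-1-s)+(s-j+1)\bigr]=(k-j)\binom{s-1}{j-2}.
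\]
Inserting the resulting bounds in the same weighted sum of \eqref{eq:I}, taken over $1\le s\le w$, and using $r_j=(n-km)+(k-j)(m-1)$, we obtain
\begin{equation}\label{eq:step}
\bar a_j\ge\epsilon_j+r_j\bar a_{j+1}-h\eta\,\ell_j,\qquad
\ell_j=\binom{w-1}{j-1}\Big/\binom{k-1}j .
\end{equation}
Together, \eqref{eq:ends} and \eqref{eq:step} give
\[
\beta\ge\sum_{s=1}^w\kappa_s(ke-s\Delta)+\eta\,G,\qquad
G=\frac{r_2\cdots r_w}{\binom k{w+1}}-h\sum_{j=2}^wr_2\cdots r_{j-1}\,\ell_j .
\]

For the FR scheme $h=0$, so $G\ge0$. Clearly $G\ge0$ also when $w=1$. Otherwise, the hypothesis of Proposition~\ref{prop:opt} gives $r_j\ge n-km\ge k^2m(\mu-1)\ge\max(hk,2k)$. Moreover,
\[
\frac{\ell_j}{\ell_{j+1}}=\frac{j(k-1-j)}{(w-j)(j+1)}\le k\quad(j<w),\qquad
\ell_w=\frac{k}{(w+1)\binom k{w+1}} .
\]
So the terms of the sum in $G$ at least double at each step, and the sum is at most $2r_2\cdots r_{w-1}\ell_w$. Since $r_w\ge hk\ge2hk/(w+1)$, we again have $G\ge0$. This proves \eqref{eq:facet} in both settings. \hfill$\blacksquare$

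\subsection{Proof of Proposition~\ref{prop:k3}}\label{sec:k3}

Put $t=n-2m=d-m$. For $k=3$ we have $\kappa_1=\frac13$ and $\kappa_2=t-\frac23$. Besides $\Delta\ge\max(e,0)$, the region $\cT$ therefore requires $M\le3(d-1)\beta$, which holds by (F1), and
\begin{equation}\label{eq:k3}
(3t-1)e-(2t-1)\Delta\le\beta .
\end{equation}

Fix a node $z$. Each of the $d$ nodes of $D_z$ has at least $d-m$ helpers in $D_z$, and $d(d-m)>\binom d2$ because $n\ge3m$. So some $u,v\in D_z$ help each other. Let $\xi=2\alpha-H(W_u,W_v)$. From $M\le H(W_u,W_v)+(d-2)\beta$ we get $\xi\le\Delta-e$.

The nodes $u$ and $v$ have at least $t$ common helpers. Let $b$ be one of them. Repair of $u$ gives
\[
\alpha-\xi\le H(W_u\mid W_v)\le I(S_{b\to u};W_u,W_v)+(d-2)\beta .
\]
Thus $H(S_{b\to u}\mid W_u,W_v)\le\beta-e+\xi$, and the same holds for $S_{b\to v}$. Also $I(W_b;W_u,W_v)\le\Delta-\xi$, since the three nodes recover the file. Adding these three bounds,
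\begin{equation}\label{eq:joint}
H(S_{b\to u},S_{b\to v})\le2\beta-(2e-\Delta-\xi).
\end{equation}
Fix one common helper $b_0$. The file is determined by $W_{b_0}$, $S_{v\to u}$, and the $2(d-2)$ messages sent to $u$ and $v$ from outside $\{u,v,b_0\}$. Applying \eqref{eq:joint} to $t-1$ further common helpers gives
\[
3\alpha-\Delta\le\alpha+\beta+2(d-2)\beta-(t-1)(2e-\Delta-\xi).
\]
That is, $t(2e-\Delta)-(t-1)\xi\le\beta$. With $\xi\le\Delta-e$ this yields \eqref{eq:k3}.

If $m$ divides $n$, the FR scheme achieves $\cT$ by Proposition~\ref{prop:family}. If $m=2$, the code of Proposition~\ref{prop:cyclic} achieves the point with $w=3$. The other two points are achieved for the same scheme by (F2), and Section~\ref{sec:ach} applies. \hfill$\blacksquare$

\section{The Code Constructions}

\subsection{Codes From Matchings}

Both constructions have the following form. Each node holds $\alpha$ \emph{symbols}. A symbol held by $b$ has a \emph{target set} $T$, consisting of nodes that $b$ helps. Each parity \emph{check} has a nonempty \emph{owner set} $\sigma$. A check is \emph{adjacent} to a symbol held by $b$ with target set $T$ if $\sigma\setminus b\subseteq T$, and it may involve only adjacent symbols.

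\begin{lemma}\label{lem:generic}
Suppose that:
\begin{enumerate}
\item[(i)] the checks owned by each node can be perfectly matched to adjacent symbols held by that node;
\item[(ii)] each node holds at most $\beta$ symbols with any given node among their targets;
\item[(iii)] for each set $K$ in a given collection, all but at most $\delta(K)$ of the checks can be matched to distinct adjacent symbols held outside $K$.
\end{enumerate}
Then over every large finite field the coefficients can be chosen so that the solution space $C$ of the checks has exact repair with bandwidth $\beta$, and its projection to each such $K$ has dimension at least $|K|\alpha-\delta(K)$.
\end{lemma}

\begin{IEEEproof}
Treat the coefficients as indeterminates. Each matching gives a minor of the check matrix that is a nonzero polynomial. Choose values at which all these minors are nonzero. By (i), the checks owned by $u$ determine the symbols of $u$ from the symbols that have $u$ as a target, and (ii) bounds the download. By (iii), the linear combinations of checks that vanish outside $K$ form a space of dimension at most $\delta(K)$.
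\end{IEEEproof}

If all projections to $k$-sets have dimension at least $M$, then over a large field $C$ has an $M$-dimensional subspace on which all of them are injective. We take this subspace as the file space. Repair is unaffected.

\subsection{The Code for Family Repair}\label{sec:famcode}

Let $c=n/m\ge k$ and fix $2\le w\le k$. A \emph{transversal} is a nonempty set with at most one node in each family. Let $\nu_{j,i}$ be the coefficient of $X^i$ in $(1+(m-1)X)^{k-j}(1+mX)^{c-k}$. Define nonnegative integers by $y_j=0$ for $j>w$, $y_w=1$, and
\begin{equation}\label{eq:y}
y_j=\sum_{i\ge1}(i-1)\,\nu_{j,i}\,y_{j+i}\qquad(j=w-1,\dots,1).
\end{equation}
For each transversal $\tau$, create $y_{|\tau|}$ checks with owner set $\tau$, and give each $b\in\tau$ exactly $y_{|\tau|}$ symbols with target set $\tau\setminus b$. A check of $\sigma$ is adjacent to a symbol of $\tau$ exactly when $\sigma\subseteq\tau$. Condition (i) is clear.

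\emph{The parameters.} Let $K$ be a transversal of size $k$, and let $\sigma\subseteq K$ have size $j\ge1$. There are $\nu_{j,i}$ transversals $\tau$ with $\tau\cap K=\sigma$ and $|\tau\setminus K|=i$. So \eqref{eq:y} says that
\begin{equation}\label{eq:balance}
\sum_{\tau:\ \tau\cap K=\sigma}(1-|\tau\setminus K|)\,y_{|\tau|}=
\begin{cases}1,&|\sigma|=w,\\0,&\text{otherwise.}\end{cases}
\end{equation}
For a transversal $J$ of size $j$, the sum $a'_j=\sum_{\tau\supseteq J}y_{|\tau|}$ depends only on $j$. Take $J\subseteq K$ with $j\le w$, and sum \eqref{eq:balance} over $J\subseteq\sigma\subseteq K$. Exactly $r_j$ nodes outside $K$ extend $J$ to a larger transversal, so $a'_j-r_ja'_{j+1}=\binom{k-j}{w-j}$. By \eqref{eq:rec}, $a'_j=a_j$. Each node therefore holds $\alpha_w$ symbols, and (ii) holds with $\beta=\beta_w$.

\emph{Recovery.} Let $K$ now be any $k$-set. We prove (iii) with $\delta(K)=\binom kw$. For each transversal $\tau\not\subseteq K$, match the checks of $\tau$ to the symbols of $\tau$ at one node outside $K$. This leaves $(|\tau\setminus K|-1)y_{|\tau|}$ outside symbols of $\tau$ unused, and each is adjacent to all checks whose owner set lies in $\tau\cap K$.

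By the deficiency form of Hall's theorem, the remaining checks can be matched except for at most $\max_{\cU}\Phi(K,\cU)$ of them, where
\[
\Phi(K,\cU)=\sum_{\tau:\ \tau\cap K\in\cU}(1-|\tau\setminus K|)\,y_{|\tau|}.
\]
Here $\cU$ ranges over the upward-closed collections of subsets of $K$ whose minimal members are transversals. If $K$ is a transversal, \eqref{eq:balance} shows that $\Phi(K,\cU)$ counts the $w$-sets in $\cU$, so it is at most $\binom kw$.

Otherwise some family $\mathcal F$ meets $K$ in a set $A\cup\{a'\}$, with $a'\notin A$ and $p=|A|\ge1$. Since $k\le c$, some family $\mathcal G$ misses $K$. Replace $a'$ by a node of $\mathcal G$, both in $K$ and in $\cU$, and keep the name $a'$ for the new node. The minimal members of $\cU$ remain transversals. We show that $\Phi$ does not decrease.

Fix the part $\rho$ of $\tau$ outside $\mathcal F\cup\mathcal G$, and put $o=|\rho\setminus K|$. Let $\chi(Y)$ be $1$ if $(\rho\cap K)\cup Y\in\cU$, and $0$ otherwise. The total contribution of the transversals with at most one node in $\mathcal F\cup\mathcal G$ does not change. The numbers of those with two such nodes, classified by the part of this pair that lies in $K$, are as follows, where $a\in A$.
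\begin{center}
\begin{tabular}{l|cccc}
 & $\emptyset$ & $\{a\}$ & $\{a'\}$ & $\{a,a'\}$\\ \hline
before & $(m-p-1)m$ & $m$ & $m$ & $0$\\
after & $(m-p)(m-1)$ & $m-1$ & $m-p$ & $1$
\end{tabular}
\end{center}
The contribution of $\rho$ to $\Phi$ thus increases by
\[
y_{|\rho|+2}\sum_{a\in A}\Bigl[\chi(a,a')-\chi(\emptyset)+o\bigl(\chi(a)+\chi(a')-\chi(a,a')-\chi(\emptyset)\bigr)\Bigr].
\]
No minimal member of $\cU$ contains both $a$ and $a'$, so $\chi(a,a')=\max(\chi(a),\chi(a'))$. Also $\chi(\emptyset)\le\min(\chi(a),\chi(a'))$. Hence the increase is nonnegative.

Repeating this step turns $K$ into a transversal, so $\Phi(K,\cU)\le\binom kw$ for every $K$. Lemma~\ref{lem:generic} now gives a code with parameters $(\alpha_w,\beta_w,M_w)$. \hfill$\blacksquare$

\subsection{The Cyclic Code: Proof of Proposition~\ref{prop:cyclic}}

Put $t=d-2$, $\beta=t$, and $\alpha=rt+\binom{k-1}2$. Since $t\ge k-2$,
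\begin{equation}\label{eq:cyc}
\alpha-(d-i)t=\binom{k-1}2-(k-1-i)t\le\binom i2\qquad(0\le i\le k-1).
\end{equation}
We construct a code in which any $s\le k$ nodes have rank at least $L(s)=s\alpha-\binom s3$.

\emph{The case $n=d+2$.} Label the nodes by $\mathbb Z_n$ and let $Z_u=\{u,u+1\}$. Say that $u$ and $v$ are \emph{far} if $v-u\notin\{0,\pm1\}$. A far pair $\{u,v\}$ has $t$ common helpers. Each of them is far from both nodes, or equals $u-1$ or $v-1$.

Node $b$ helps the nodes of the path $b+1,b+2,\dots,b-2$. It holds:
\begin{itemize}
\item a symbol $x(b;u,v)$ with target set $\{u,v\}$, for each far pair on this path;
\item a symbol $x(b;u)$ with target set $\{u\}$, for each interior node $u$ of this path;
\item $\binom{d-k}2$ symbols with empty target set.
\end{itemize}
The total is $\binom{t+1}2+t+\binom{d-k}2=\alpha$. Each node of the path is a target of exactly $t$ of these symbols, so (ii) holds. The checks are:
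\begin{itemize}
\item one check for each pairwise far triple, owned by that triple;
\item a check $[u,v]$ owned by $\{u,v\}$, for each ordered far pair with $v\ne u-2$;
\item $\binom{d-k}2$ checks owned by each single node.
\end{itemize}
The checks whose owner set contains a given far pair correspond one-to-one to the common helpers of that pair, with $[u,v]$ corresponding to $u-1$. For (i), match at node $u$ the triple $\{u,v,v'\}$ to $x(u;v,v')$, the check $[u,v]$ to $x(u;v)$, the check $[v,u]$ to $x(u;u+1,v)$, and the single-owner checks to the symbols with empty target set.

For (iii), let $|K|\le k$. The \emph{trace} of a check is $\sigma\cap K$, and the trace of a symbol held outside $K$ is $T\cap K$. We match checks to symbols of the same trace, and charge the unmatched checks to distinct triples in $K$.

\emph{Empty trace.} Match as in (i). Use node $u$ for $[u,v]$, and any one owner for the other checks.

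\emph{Trace of size at least two.} Such a check corresponds to a far pair $\{u,v\}\subseteq K$ and a common helper $b$. If $b\notin K$, match it to $x(b;u,v)$. This uses exactly the outside symbols whose trace has size two. If $b\in K$, charge it to $\{u,v,b\}$. No triple is charged twice. Indeed, a pairwise far triple has one check, and if $b=u-1$, then $\{u,v\}$ is the only far pair in the triple that the third node helps. No triple $\{u-2,u-1,u\}$ is charged, because $u-1$ does not help $u-2$.

\emph{Trace $\{u\}$.} Let $\iota=1$ if both $u-1$ and $u-2$ lie in $K$, and $\iota=0$ otherwise. We leave at most $\iota$ of these checks unmatched, and charge such a check to $\{u-2,u-1,u\}$.

Let $i$ be the number of helpers of $u$ in $K$. Each pair of these helpers other than $\{u-2,u-1\}$ contains a node that is far from $u$ and is helped by the other node of the pair. So at least $\binom i2-\iota$ checks owned by $u$ were charged in the previous step. There are $(d-i)t$ outside symbols with $u$ as a target. By \eqref{eq:cyc}, the number of checks with trace $\{u\}$ therefore exceeds the number of outside symbols with trace $\{u\}$ by at most $\iota$.

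The checks owned by $u$ alone are adjacent to all these symbols. It thus suffices to match the other checks with trace $\{u\}$, with at most $\iota$ exceptions. Let $O$ be the set of nodes of the path $u+2,\dots,u-2$ that lie outside $K$, in path order, and let $v^*$ be its last element if $O\neq\emptyset$. For $v,v'\in O$, match as follows:
\begin{itemize}
\item $[v,u]$ to $x(v;u)$;
\item a far triple $\{u,v,v'\}$ with $v<v'$ to $x(v';u,v)$;
\item $[u,v]$ to $x(u-1;u,v)$ if $u-1\notin K$, and to $x(v;u,v^*)$ if $u-1\in K$ and $v\ne v^*$.
\end{itemize}
These symbols exist and are distinct. Only $[u,v^*]$ can remain, and only if $u-1\in K$. That check exists only if $v^*\ne u-2$, in which case $u-2\in K$ and $\iota=1$.

Hence (iii) holds with $\delta(K)=\binom{|K|}3$, and Lemma~\ref{lem:generic} gives the ranks $L(s)$.

\emph{The case $n>d+2$.} Add nodes one at a time, viewing the contents as spaces of linear forms on $C$. A new node $z$ takes any $d$ existing nodes as helpers. It receives a generic $t$-dimensional subspace from each, and stores a generic $\alpha$-dimensional subspace of their sum.

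Let $I$ be a set of $s\le k-1$ existing nodes. Add to their span, one by one, the messages of $d-s$ helpers outside $I$. Each message either raises the dimension by $t$ or makes the span contain the whole content of its sender. The final dimension is therefore at least $\min\{L(s)+(d-s)t,\ L(s+1)\}$, which equals $L(s+1)$ by \eqref{eq:cyc}. Since $L(s+1)\le L(s)+\alpha$, the set $I\cup z$ has rank at least $L(s+1)$. Over a large field one choice works for all $I$. Finally, take a file space of dimension $M=L(k)$. \hfill$\blacksquare$

\section{Conclusion}

Under exact repair, helper selection gives a strict gain for every $k\ge3$ and $n\ge d+2$, with one exception at $d=1$. The threshold $\lceil n/(n-d)\rceil$ of Ahmad and Wang is thus specific to functional repair. When $n-d$ divides $n$ and $2\le k\le\min(d,n/(n-d))$, the linear tradeoff of their family repair scheme is given by \eqref{eq:region}.

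Several questions remain. For $k\ge4$ we have not shown that \eqref{eq:region} holds for nonlinear codes, or for schemes that violate $n\ge k^2m\mu$ other than family repair. We have also not determined the tradeoff for general $k$ when $n-d$ does not divide $n$, or when $k>n/(n-d)$.

\appendices

\section{Proof of Lemma~\ref{lem:blind}}\label{app:blind}

Restrict the code to $d+1$ nodes, each repaired from the other $d$. In this appendix $\avg{\cdot}$ averages over all $i$-sets $I$, nodes $b\notin I$, and nodes $u\in I$. Write $S_{b\to I}=(S_{b\to u})_{u\in I}$, and define
\[
f(i)=\alpha-\avg{H(W_b\mid W_I)},\qquad g(i)=\avg{I(S_{b\to u};W_I)},\qquad P(i)=i\beta-\avg{H(S_{b\to I})},
\]
and $\varphi(i)=e-f(i)$. The chain rule gives $\sum_{i=0}^{k-1}f(i)=\Delta$, and $f(0)\ge0$. We use three families of inequalities:
\begin{align}
\varphi(i)&\le\sum_{l=i+1}^{k-1}g(l)&&(0\le i\le k-1),\label{eq:b1}\\
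P(i)&\ge i\,g(i)-f(i)&&(1\le i\le k-1),\label{eq:b2}\\
\sum_{i=k-q}^{k-1}\varphi(i)&\le\binom q2\beta-rP(q)-\sum_{i=1}^{q-1}P(i)&&(1\le q\le k-1).\label{eq:b3}
\end{align}

For \eqref{eq:b1}, take $u\notin I$ and list the other nodes as $b_1,\dots,b_{d-i}$. Repair of $u$ and the chain rule give
\[
H(W_u\mid W_I)\le\sum_{l=1}^{d-i}I(S_{b_l\to u};W_u,W_I,W_{b_1},\dots,W_{b_{l-1}}).
\]
Bound the last $r$ terms by $\beta$ and average.

For \eqref{eq:b2}, average the inequality $H(S_{b\to I})\le I(W_b;W_I)+\sum_{u\in I}H(S_{b\to u}\mid W_I)$.

For \eqref{eq:b3}, take a $k$-set $K$ and an ordered $q$-subset $Q$ of it. Given $W_{K\setminus Q}$, the nodes of $Q$ can be repaired in order from two kinds of messages: those sent to $Q$ by the $r$ nodes outside $K$, and those sent by each node of $Q$ to the earlier ones. Bound $H(W_Q\mid W_{K\setminus Q})$ by the entropies of these messages, grouped by sender, and average.

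\emph{Choice of multipliers.} Given $\frac12\ge\theta_1\ge\dots\ge\theta_{k-1}\ge\theta_k=0$, define
\[
\omega_{i+1}=\frac1{i(i+1)}\sum_{j=1}^ij\,(1-\theta_{k-j})\quad(1\le i\le k-2),\qquad\omega_1=\omega_2 .
\]
The number $2\omega_{i+1}$ is a weighted mean of the first $i$ terms of a nonincreasing sequence in $[\frac12,1]$. Hence $\frac12\ge\omega_1\ge\dots\ge\omega_{k-1}\ge\frac14$.

Put $\theta'_k=0$ and $\theta'_i=(\omega_i+(r-1)\theta'_{i+1})/r$. Downward induction gives $\theta'_{i+1}\le\theta'_i\le\omega_i$. So $\theta\mapsto\theta'$ is a continuous map of a compact convex set to itself. By Brouwer's theorem it has a fixed point, which we use from now on. It satisfies
\[
\omega_i=r(\theta_i-\theta_{i+1})+\theta_{i+1},\qquad \theta_{k-1}>0 .
\]
Set $c_0=\omega_1$ and $c_i=1-\theta_{k-i}-\omega_i\ge0$ for $1\le i\le k-1$. The definition of $\omega$ gives $c_i=(i+1)\omega_{i+1}-i\omega_i$ for $1\le i\le k-2$. Thus $\sum_{i<l}c_i=l\omega_l$ for $1\le l\le k-1$.

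\emph{Combining the inequalities.} Summing \eqref{eq:b3} with weights $\theta_q-\theta_{q+1}$ gives
\[
\sum_{i=1}^{k-1}\bigl(\theta_{k-i}\,\varphi(i)+\omega_iP(i)\bigr)\le B\beta,\qquad
B=\sum_{q=1}^{k-1}(\theta_q-\theta_{q+1})\binom q2>0 .
\]
By \eqref{eq:b2}, $P(i)\ge ig(i)+\varphi(i)-e$. By \eqref{eq:b1}, $\sum_ll\omega_lg(l)\ge\sum_{i=0}^{k-1}c_i\varphi(i)$. Therefore
\[
\omega_1\varphi(0)+\sum_{i=1}^{k-1}\varphi(i)\le B\beta+e\sum_{i=1}^{k-1}\omega_i .
\]
The left side equals $(k-1+\omega_1)e-\Delta+(1-\omega_1)f(0)$. Dropping the last term gives $Ee\le\Delta+B\beta$, with $E=k-1-\sum_{i=2}^{k-1}\omega_i$.

Finally, consider the two numerical assignments
\begin{align*}
&f(i)=i,&&g(i)=1,&&P(i)=0,&&(\beta,e,\Delta)=\bigl(1,k-1,\tbinom k2\bigr);\\
&f(i)=\tbinom i2,&&g(i)=i-1,&&P(i)=\tbinom i2,&&(\beta,e,\Delta)=\bigl(d-1,\tbinom{k-1}2,\tbinom k3\bigr).
\end{align*}
Each has $f(0)=0$ and $\sum_{i<k}f(i)=\Delta$, and each makes \eqref{eq:b1}--\eqref{eq:b3} equalities. In the second, for instance, both sides of \eqref{eq:b3} equal $(k-2)\binom q2-\binom q3$. So both assignments give $Ee=\Delta+B\beta$. \hfill$\blacksquare$

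\section{Proof of Lemma~\ref{lem:vander}}\label{app:vander}

(a) Let $V'_u$ be the projection of $\cN_s(V)$ to coordinate $u$. Its dimension is $N_s(V)-N_s(V_{-u})$. The map $x\mapsto(\sum_u\lambda_u^ix_u)_{0\le i<s}$ on $\bigoplus_uV'_u$ has kernel $\cN_s(V)$.

For $x\in\cN_s(V)$ and $1\le p\le s$, the image of $(\lambda_u^px_u)_u$ vanishes in the components $i<s-p$, and equals $\sum_u\lambda_u^sx_u$ in component $s-p$. As $x$ varies, these last vectors fill a space of dimension $N_s(V)-N_{s+1}(V)$. The map thus has rank at least $s(N_s(V)-N_{s+1}(V))$. Hence
\[
\sum_u\dim V'_u\ge(s+1)N_s(V)-sN_{s+1}(V),
\]
which is (a).

(b) Extend $S$ to a family $S^+$ by letting $S_v$ be the whole codomain of $\pi$. The map $(x_u)_u\mapsto((\lambda_u-\lambda_v)x_u)_{u\ne v}$ is an isomorphism from $\cN_s(S^+)$ to $\cN_{s-1}(S)$. So the $v$-coordinates of $\cN_s(S^+)$ form a space of dimension $N_{s-1}(S)-N_s(S)$. The map $\pi$ sends $V'_v$ injectively into this space. \hfill$\blacksquare$

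\begin{thebibliography}{99}
\bibitem{aw14} I.~Ahmad and C.-C. Wang, ``When and by how much can helper node selection improve regenerating codes?'' arXiv:1401.4509, 2014.
\bibitem{aw18} I.~Ahmad and C.-C. Wang, ``When can intelligent helper node selection improve the performance of distributed storage networks?'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018. See also arXiv:1604.08231.
\bibitem{dimakis} A.~G. Dimakis, P.~B. Godfrey, Y.~Wu, M.~J. Wainwright, and K.~Ramchandran, ``Network coding for distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, pp.~4539--4551, 2010.
\bibitem{duursma} I.~M. Duursma, ``Shortened regenerating codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~2, pp.~1000--1007, 2019.
\bibitem{johnson} I.~Duursma and X.~Li, ``Johnson graph codes,'' arXiv:1912.10388, 2019.
\bibitem{moulin} I.~Duursma, X.~Li, and H.-P. Wang, ``Multilinear algebra for distributed storage,'' \emph{SIAM J. Appl. Algebra Geom.}, vol.~5, 2021.
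\bibitem{fr} S.~El~Rouayheb and K.~Ramchandran, ``Fractional repetition codes for repair in distributed storage systems,'' in \emph{Proc. Allerton Conf.}, 2010.
\bibitem{cascade} M.~Elyasi and S.~Mohajer, ``Cascade codes for distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~12, 2020.
\bibitem{hollmann} H.~D.~L. Hollmann, ``Storage codes -- coding rate and repair locality,'' arXiv:1301.4300, 2013.
\bibitem{mt} S.~Mohajer and R.~Tandon, ``New bounds on the $(n,k,d)$ storage systems with exact repair,'' in \emph{Proc. IEEE ISIT}, 2015, pp.~2056--2060.
\bibitem{rsk} K.~V. Rashmi, N.~B. Shah, and P.~V. Kumar, ``Optimal exact-regenerating codes for distributed storage at the MSR and MBR points via a product-matrix construction,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~8, pp.~5227--5239, 2011.
\bibitem{sasi} B.~Sasidharan, N.~Prakash, M.~N. Krishnan, M.~Vajha, K.~Senthoor, and P.~V. Kumar, ``Outer bounds on the storage-repair bandwidth trade-off of exact-repair regenerating codes,'' \emph{Int. J. Inf. Coding Theory}, vol.~3, no.~4, pp.~255--298, 2016.
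\bibitem{tian14} C.~Tian, ``Characterizing the rate region of the $(4,3,3)$ exact-repair regenerating codes,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~32, no.~5, pp.~967--975, 2014.
\bibitem{tiankd} C.~Tian, ``Exact storage--repair-bandwidth tradeoff for $(n,k,d=k)$ exact-repair regenerating codes,'' arXiv:2611.40189.
\bibitem{tianlin} C.~Tian, ``Exact storage--repair-bandwidth tradeoff for linear exact-repair regenerating codes,'' arXiv:2612.41270.
\bibitem{layered} C.~Tian, B.~Sasidharan, V.~Aggarwal, V.~A. Vaishampayan, and P.~V. Kumar, ``Layered exact-repair regenerating codes via embedded error correction and block designs,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~4, pp.~1933--1947, 2015.
\bibitem{yebarg} M.~Ye and A.~Barg, ``Explicit constructions of high-rate MDS array codes with optimal repair bandwidth,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~4, pp.~2001--2014, 2017.
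\end{thebibliography}

\end{document}
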